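\documentclass{elsarticle}
\usepackage{amssymb,amsmath,latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\def\E{{\bf E}}
\def\SR{{\mathbb R}}
\def\eps{\varepsilon}
\def\tr{\mathop{\rm tr}}
\def\Proof{\noindent{\bf Proof:} }
\def\qedf{\hfill$\Box$\medskip}

\begin{document}

\title{Optimal Random Matchings and Tours\\ in Graphs of Small Treewidth that Dominate the Planar Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matching $n$ red and $n$ blue uniformly random points of the unit square costs $\Theta(\sqrt{n\log n})$ in expectation, but $\Theta(\sqrt n\log n)$ in the quadtree. We determine, up to a factor $O((\log\log n)^2)$, how much of this loss can be recovered by graphs of treewidth at most $k$. Among such graphs that dominate a square grid of at least $n$ points, the least expected cost is, within that factor,
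\[\sqrt n\,\max\left\{\frac{\log n}{k},\ \frac{(\log n)^{5/6}}{k^{1/3}},\ (\log n)^{1/2}\right\}.\]
The same bounds hold for the bichromatic traveling salesman problem.
\end{abstract}

\maketitle

\section{Introduction}

The cost of an optimal matching is a standard measure of the difference between two point sets. A standard way to estimate it, for instance in image retrieval~\cite{Indyk}, is to replace the underlying space by a tree. This leads to the following question: {\em if the unit square is replaced by a tree-like network in which no distance is shorter, how expensive must the matching of two random point sets become?}

In the square itself the cost is given by a theorem of Ajtai, Koml\'os and Tusn\'ady.

\begin{theorem}[\cite{AKT}]\label{akt}
The optimal Euclidean matching between two independent samples of $n$ independent uniform points of $[0,1]^2$ has expected cost $\Theta(\sqrt{n\log n})$.
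\end{theorem}

Hierarchically separated trees (HSTs) were introduced by Bartal~\cite{Bartal}, and Fakcharoenphol, Rao and Talwar~\cite{FRT} showed that random dominating HSTs approximate every finite metric within a logarithmic factor. Abrahamson, Csaba and Shokoufandeh~\cite{ACS} found the expected cost of the bichromatic matching on a balanced HST. Csaba, Plick and Shokoufandeh~\cite{CPS} did the same for tours, spanning trees and monochromatic matchings, and transferred the bounds to Euclidean cubes by means of HSTs that dominate a fine grid. They single out the planar bichromatic matching as the case where this method loses more than a constant. The quadtree, with branching factor $4$ and weight ratio $1/2$, gives the order $\sqrt n\log n$, both for this matching and for the bichromatic tour.

Our goal is to find how far the method can be improved in this case. We allow any dominating graph of treewidth at most $k$, with arbitrary edge lengths and additional vertices. Put
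\begin{equation}\label{rate}
F(k,n)=\sqrt n\,\max\left\{\frac{\log n}{k},\ \frac{(\log n)^{5/6}}{k^{1/3}},\ (\log n)^{1/2}\right\}.
\end{equation}
For large $n$ and a grid of at least $n$ points, we construct such a graph with expected matching cost $O(F(k,n))$ (Theorem~\ref{upper}). We then prove that every such graph has expected cost $\Omega(F(k,n)/(\log\log n)^2)$ (Theorem~\ref{lower}). The lower bound holds even if the graph is chosen after the positions of the points, but not their colors, are revealed. Thus no graph of bounded treewidth improves on the quadtree by more than a factor $O((\log\log n)^2)$, and treewidth $(\log n)^{1-o(1)}$ is needed to recover Theorem~\ref{akt}. Between these extremes the trade-off changes form, at $k=(\log n)^{1/4}$.

The closest earlier lower bound is that of Carroll and Goel~\cite{CG}: random embeddings of the grid into dominating graphs of bounded treewidth have logarithmic distortion. See~\cite{CLPP,Chang} for embeddings with polylogarithmic treewidth. Distortion alone does not settle our question, since an optimal solution may avoid the stretched pairs. The quadtree, for example, has the correct order for the monochromatic problems in the square. Lower bounds for embedding transportation cost in $L_1$~\cite{NS,GO} concern worst-case measures. For trees, the expected cost is essentially a branched transport energy at the critical exponent $1/2$, where the energy of planar Lebesgue measure is known to diverge~\cite{BCM}. For $k\ge2$ we know of no earlier lower bound beyond Theorem~\ref{akt}.

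Several of our tools are borrowed. The construction uses portals, as in Arora~\cite{Arora}, and cancellation between scales, as in the Fourier proof of Theorem~\ref{akt}~\cite{BL}. Its main new feature is that the cells are long and thin; with square cells the same analysis gains only $\sqrt k$ in place of $k$. The lower bound builds a Lipschitz function scale by scale with a stopping rule, as in~\cite{AKT}. We add a second kind of step, which uses small separators to {\em reduce} the slope accumulated so far. This step rests on a covering argument of Alberti, Cs\"ornyei and Preiss~\cite{ACP}. Its effect is measured by the trace of a matrix exponential, a potential familiar from matrix concentration~\cite{AW}.

Section~\ref{defs} defines the problems. Section~\ref{sec:upper} gives the construction and Section~\ref{sec:lower} the lower bound. Tours are treated in Section~\ref{sec:tsp}, and Section~\ref{conclusion} discusses what remains open.

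\section{Definitions of problems}\label{defs}

Cut $[0,1]^2$ into $N^2$ equal squares and let $\Gamma_N$ be the set of their centers. A {\em host} of $\Gamma_N$ is a finite connected graph $G$ with positive edge lengths such that $\Gamma_N\subset V(G)$ and the shortest-path distance satisfies $d_G(x,y)\ge|x-y|$ for all $x,y\in\Gamma_N$.

A {\em tree decomposition} of $G$ assigns a bag of vertices to each node of a tree, so that every edge lies in a bag and the bags containing any given vertex form a subtree. The {\em treewidth} is at most $k$ if this can be done with bags of size at most $k+1$.

Let $R$ and $B$ be independent samples, each of $n$ independent uniform points of $\Gamma_N$. Repeated points are regarded as distinct.

{\bf Bichromatic Minimum Matching Problem:} $M_G(R,B)$ is the least total $d_G$-length of a perfect matching between $R$ and $B$.

{\bf Bichromatic Traveling Salesman Problem:} $TSP_G(R,B)$ is the least total $d_G$-length of a cycle through $R\cup B$ in which the colors alternate.

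We use two standard facts. First, $M_G(R,B)$ is the least cost of a fractional flow in $G$ with supply $1$ at each red point and $-1$ at each blue point. Second, every $1$-Lipschitz function $f$ on $G$ satisfies
\begin{equation}\label{dual}
M_G(R,B)\ge\Big|\sum_{x\in R}f(x)-\sum_{x\in B}f(x)\Big|.
\end{equation}

Throughout, $n$ exceeds a suitable absolute constant, $N\ge\sqrt n$, $k\ge1$, and $\ell=\lceil\log n\rceil$, with natural logarithms. All implied constants are absolute.

\section{Bichromatic matching: the upper bound}\label{sec:upper}

Fix powers of two $r,t\ge1$ and put $T=r^4t$. For a positive integer $z$, let $\nu(z)$ be the largest power of two that divides $z$. Let $1\le d\le T$ and $L=2^d$. The {\em block} of depth $d$ consists of {\em sites} $(x,y)$, for integers $0\le x,y<L$, and the following further vertices.

\begin{itemize}
\item For $1\le y<L$ and every $x$ divisible by $\max(1,\nu(y)/t)$, a {\em portal} is joined to $(x,y-1)$ and $(x,y)$ by edges of length $1$. This path is the {\em vertical link} at $(x,y)$.
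\item For $1\le x<L$, split the rows into consecutive groups of size $\max(1,\nu(x)/(r^2t))$. Each group has one portal. It is joined to $(x-1,y)$ and $(x,y)$, for every $y$ in the group, by edges of length $r^2+\nu(x)/(r^2t)$. This path from $(x-1,y)$ to $(x,y)$ is the {\em horizontal link} at $(x,y)$.
\item A {\em root} is joined to every site by an edge of length $2r^2L$.
\end{itemize}

Draw the sites at the centers of an $L\times L$ array of rectangles of width $r^2$ and height $1$. Draw each portal at the average position of its neighbors, and the root at the center of the array. Then every edge is at least as long as the Euclidean distance between its ends. Since $\sum_{1\le x<L}\nu(x)=Ld/2$, the horizontal links of one row have total length at most $3r^2L$.

\begin{lemma}\label{width}
The block has treewidth at most $12rt$.
\end{lemma}

\Proof We halve the array recursively until single sites remain. In a rectangle with $p$ columns and $q$ rows, we halve the set of rows if $q>1$ and $p/q\le r$, and the set of columns otherwise. By induction, every rectangle that occurs has $p/q\le2r$, and also satisfies one of $p=L$, $q=1$, $p/q\ge r$.

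Let us count the portals with neighbors both inside and outside such a rectangle. Along its top and bottom $\nu(y)\ge q$, so each of these sides has at most $\max(1,pt/q)\le2rt$ portals. If $p=L$ there are none on the left or right side. Otherwise $\nu(x)\ge p$ there, and each side has at most $\max(1,qr^2t/p)\le rt$. At an interior value of $x$ we have $\nu(x)\le p/2\le rq$, so the groups have size at most $q$ and do not cross the top or bottom. The count is therefore at most $6rt$.

Use the recursion tree as a tree decomposition. Put each site in its own leaf, each portal in all nodes of the smallest subtree containing its neighbors, and the root in every node. A portal in the bag of an internal node was counted above for one of the two children. Hence every bag has at most $12rt+1$ elements. \qedf

\begin{lemma}\label{routing}
Let $\xi$ be a random vector of supplies at the sites, with $\E\langle\xi,\psi\rangle^2\le\sigma^2\|\psi\|^2$ for all $\psi$. Then $\xi$ can be routed to the root at expected cost $O(\sigma L^2r^4\sqrt t)$.
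\end{lemma}

\Proof We route each element of the orthonormal Haar basis and extend linearly. By hypothesis, a combination of Haar coefficients of $\xi$ with weights $c_i$ has expected absolute value at most $\sigma(\sum c_i^2)^{1/2}$. The constant component is sent along the root edges, at expected cost at most $2\sigma r^2L^2$.

A dyadic square $[x_0,x_0+2^j)\times[y_0,y_0+2^j)$, with $1\le j\le d$, carries three Haar functions with values $\pm2^{-j}$. Two of them sum to zero on every row. We route these along the rows, with flow at most $1$ on each link. The third is positive on the lower half and negative on the upper half. If all vertical links were present, we would route it by the upward flow
\[v(y)=2^{-j}\min(y-y_0,\ y_0+2^j-y).\]
We move this flow onto the links that exist.

Let $g=g(j)$ be the largest multiple of $t$ smaller than $j$. Put
\[\pi_i(x)=2^i\,{\bf 1}[2^i\mid x],\qquad
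\tau_i(y)=\max\{0,\ 1-2^{-i}{\rm dist}(y,2^it\mathbb Z)\},\]
\[\omega(x,y)=\pi_g(x)+\sum_{i>g,\ 2^it\le2^j}\tau_i(y)\big(\pi_i(x)-\pi_{i-1}(x)\big).\]
Inside the square we send $v(y)\omega(x,y)$ up the vertical link at $(x,y)$. To see that this is possible, let $y_0<y<y_0+2^j$. If $\nu(y)=2^ut$ with $u>g$, then $\tau_i(y)=1$ for $i\le u$. The terms up to $u$ telescope to $\pi_u$, so $\omega(\cdot,y)$ is supported on multiples of $2^u$. Otherwise $\nu(y)/t\le2^g$, and it suffices that $\omega(\cdot,y)$ is supported on multiples of $2^g$.

Let $H(x,y)=\sum_{x_0\le x'<x}(\omega(x',y)-1)$. Conservation of flow is restored by sending
\[v(y)H(x,y)-v(y+1)H(x,y+1)\]
to the right along the horizontal link at $(x,y)$. This amount vanishes at $x=x_0$ and at $x=x_0+2^j$. Let $J_g(y)$ be the number of $i\in(g,g+t]$ such that $2^it\le L$ and $\lfloor y/2^i\rfloor\equiv0$ or $-1\pmod t$. Only these $i$ can contribute to $\omega$ at height $y$ or $y+1$. The partial sums of $\pi_i-1$ lie in $[0,2^i]$, so
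\[|H(x,y)|\le2^{j+1},\qquad|H(x,y+1)-H(x,y)|\le J_g(y).\]
Thus the horizontal flow is at most $2+J_g(y)$ in absolute value.

The mean of $J_g(y)^2$ over $0\le y<L$ is $O(1)$. This is clear for $t=1$. For $t\ge2$, the condition on $y$ says that $\log_2t$ consecutive binary digits, starting at position $i$, are equal. It holds for both $i$ and $i'$ with probability at most $2^{1-|i-i'|}/t+4/t^2$, and these bounds sum to at most $10$.

We now add up the costs. A horizontal link is used by at most one square for each $j$. Its expected absolute flow is therefore at most
\[\sigma\Big(\sum_{j=1}^d\big(2+(2+J_{g(j)}(y))^2\big)\Big)^{1/2}.\]
This bound does not depend on $x$, and its mean over $y$ is $O(\sigma\sqrt T)$. The horizontal links thus cost $O(\sigma L^2r^2\sqrt T)=O(\sigma L^2r^4\sqrt t)$.

For the vertical links, fix $g$. The levels $j$ with $g(j)=g$ contribute at $(x,y)$ the flow
\[\pi_g(x)Y_g+\sum_{g<i\le g+t,\ 2^it\le L}\tau_i(y)\big(\pi_i(x)-\pi_{i-1}(x)\big)Y_i,\]
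where each $Y_i=Y_i(x,y)$ combines at most $t$ Haar coefficients with weights in $[0,1]$. Hence $\E|Y_i|\le\sigma\sqrt t$. Each $\pi_i$ has mean $1$, and $\sum_i\tau_i\le J_g$ has mean $O(1)$. So this flow has expected cost $O(\sigma L^2\sqrt t)$. There are at most $T/t=r^4$ values of $g$. \qedf

\begin{theorem}\label{upper}
For all sufficiently large $n$, all $N\ge\sqrt n$ and all $k\ge1$, there is a host $G$ of $\Gamma_N$ with treewidth at most $k$ and $\E M_G(R,B)=O(F(k,n))$.
\end{theorem}

\Proof Suppose first that $r$ and $t$ are given, with $r^4t\le\ell$. Cut the unit square into $r^2$ horizontal strips, and join their centers to the center of the square by edges of length $1$. Choose the integer $D\le\ell$ with $\sqrt n/2<r^22^D\le\sqrt n$. Write $D=d_1+d_2+\cdots$ with at most $2\ell/T$ positive terms, each at most $T$.

In each strip place a scaled block of depth $d_1$, rooted at the center of the strip. In the rectangle of each of its sites place a scaled block of depth $d_2$, rooted at that site, and so on. Finally, join each point of $\Gamma_N$ to the site of its smallest rectangle by a pendant edge of length $2^{-D}\le2r^2/\sqrt n$. The drawing shows that we obtain a host. The blocks meet only in cut vertices, so the treewidth is at most $12rt$ by Lemma~\ref{width}.

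Route all supplies to the center of the square, one generation of blocks at a time. The supply at a site is the number of red points minus the number of blue points in its rectangle. Consider a generation whose site rectangles have height $\lambda$ and width $r^2\lambda$. Since $\lambda\ge1/N$, a sample point falls in a given rectangle with probability at most $4r^2\lambda^2$. Hence Lemma~\ref{routing} applies with $\sigma^2=8nr^2\lambda^2$. There are $(r\lambda)^{-2}$ sites and lengths are scaled by $\lambda$, so the generation costs $O(\sqrt n\,r^3\sqrt t)$. The pendant edges and the edges at the center cost $O(r^2\sqrt n)$. As $r^3\sqrt t\le\ell$, we obtain
\[\E M_G(R,B)=O\Big(\frac{\ell}{T}\sqrt n\,r^3\sqrt t+r^2\sqrt n\Big)=O\Big(\frac{\sqrt n\,\ell}{r\sqrt t}\Big).\]

For $k\ge12$ put $\kappa=k/12$, and round the following values down to powers of two:
\[(r,t)=\begin{cases}(\kappa,\,1)&\text{if }\kappa\le\ell^{1/4},\\
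\big((\ell/\kappa)^{1/3},\,(\kappa^4/\ell)^{1/3}\big)&\text{if }\ell^{1/4}<\kappa\le\ell,\\
(1,\,\ell)&\text{if }\kappa>\ell.\end{cases}\]
In each case $rt\le\kappa$ and $r^4t\le\ell$, and we obtain the corresponding term of~(\ref{rate}). For $k<12$ use the quadtree of depth $\lfloor\log_4n\rfloor$, with $\Gamma_N$ attached to its leaves. Each of its levels costs $O(\sqrt n)$, as in~\cite{ACS}. \qedf

\section{Bichromatic matching: the lower bound}\label{sec:lower}

Until the proof of Theorem~\ref{lower} we assume $k\le\ell$, and we put
\[\theta=\max\{k^{-1},\,k^{-1/3}\ell^{-1/6}\},\qquad\text{so that }\ell^{-1/2}\le\theta\le1.\]
We regard $G$ as a geodesic space in which every edge is an interval.

The plan is to build a function for~(\ref{dual}), from large scales to small. On each part of $G$ it is a smooth function of the position in the plane. Its gradient is linear in the colors, and we maintain an upper bound $\Sigma$ on the covariance matrix of this gradient. At each scale we cut $G$ into pieces with few boundary points. On each piece we either increase the right side of~(\ref{dual}) while increasing $\tr e^\Sigma$ only a little, or we decrease $\tr e^\Sigma$ on average. Since $\tr e^\Sigma$ is positive, the first alternative must occur often.

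\subsection{Two combinatorial lemmas}

\begin{lemma}\label{split}
Let $G$ have treewidth at most $k$, and let $a\ge1$. Let $Z$ be a multiset of at least $4a$ vertices, with multiplicities at most $a/(8k)$. There are a set $S$ of at most $2k|Z|/a$ vertices and a partition of $G\setminus S$ into finitely many open sets, called pieces, with the following property. Call a piece {\em good} if it has at most $4k$ boundary points and contains between $a/2$ and $3a$ elements of $Z$. Then the good pieces contain at least $|Z|/16$ elements.
\end{lemma}

\Proof By duplicating bags, take a rooted tree decomposition in which every node has at most two children, and each element of $Z$ is assigned to a separate node whose bag contains it. Repeatedly cut off a minimal rooted subtree with at least $a$ assigned elements. Each such {\em full part} has at most $3a$ elements, and at most one further part is left over. The number $u$ of full parts lies between $|Z|/(4a)$ and $|Z|/a$. The parts form a rooted tree with at most $u$ edges, so at least $u/2$ full parts have at most one child part.

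Let $S$ be the union of the root bags of the full parts. A vertex outside $S$ occurs in only one part. Assign each open edge to a part in which some bag contains both its ends. The piece of a part consists of its edges and of its vertices outside $S$; it is open. A vertex of $S$ that occurs in a full part lies in the root bag of that part or of a child part. With at most one child part there are at most $2k+2\le4k$ such vertices. They include the boundary of the piece, and they carry at most $a/2$ elements of $Z$. Thus at least $u/2$ pieces are good. \qedf

The next lemma is a version of the construction in~\cite{ACP}.

\begin{lemma}\label{strips}
Suppose that the centers of some axis-parallel unit squares lie on $q$ graphs $y=y_i(x)$ of $1$-Lipschitz functions. Then there is a smooth $g:\SR^2\to[0,4q]$ with $0\le\partial_yg\le1$, $|\partial_xg|\le1$ and $\|D^2g\|=O(1)$, such that $\partial_yg=1$ on the squares.
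\end{lemma}

\Proof Sorting pointwise, we may assume $y_1\le\dots\le y_q$. Put $z_1=y_1$ and $z_i=\max(y_i,z_{i-1}+4)$. These functions are $1$-Lipschitz, and the strips $|y-z_i(x)|\le2$ have disjoint interiors. They cover the strips $|y-y_i(x)|\le2$. Indeed, if $j\le i$ is the last index with $z_j(x)=y_j(x)$, then above $x$ the new strips $j,\dots,i$ cover $[y_j(x)-2,z_i(x)+2]$.

Let $g_0(x,y)=\sum_i\min\{4,\max\{0,y-z_i(x)+2\}\}$. Almost everywhere $|\partial_xg_0|\le\partial_yg_0\le1$, and $\partial_yg_0=1$ within distance $1/2$ of the squares. Convolve $g_0$ with a fixed smooth probability density supported in the disc of radius $1/2$. \qedf

\subsection{A single step}

For a symmetric $2\times2$ matrix $\Sigma$ put $\Psi(\Sigma)=\tr e^\Sigma$. In any orthonormal basis,
\begin{equation}\label{gt}
\Psi(\Sigma)\le\big(e^{\Sigma_{11}}+e^{\Sigma_{22}}\big)\cosh\Sigma_{12}.
\end{equation}
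This is a case of the Golden--Thompson inequality. After computing the eigenvalues it reduces to $\cosh\sqrt{x^2+y^2}\le\cosh x\cosh y$, which holds because $\cosh\sqrt u$ is convex in $u$.

\begin{lemma}[the one-step lemma]\label{step}
There is an absolute constant $\gamma>0$ for which the following holds. Let $Y$ be a multiset of $m$ points in the plane, of diameter at most $2\ell^{10}\sqrt m$. Suppose that in every rectangle with sides at least $\sqrt m/\ell^2$, of any orientation, the number of points of $Y$ is at most four times the area. Let $S$ be a set of at most $4k$ points, and let $\Sigma\succeq0$ satisfy $\Psi(\Sigma)\le\ell$.

Then there is a family $\Phi$ of at most $\ell^{25}$ smooth functions, with disjoint supports, which vanish on $S$ and satisfy
\begin{equation}\label{smooth}
|\phi|\le\sqrt m,\qquad|\nabla\phi|\le1,\qquad\|D^2\phi\|\le\ell^3/\sqrt m,
\end{equation}
such that one of the following holds.
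\begin{itemize}
\item[(a)] The matrices $\Sigma_z=\Sigma+\sum_{\phi\in\Phi}\nabla\phi(z)\nabla\phi(z)^{\top}$ satisfy $\Psi(\Sigma_z)\le\Psi(\Sigma)+1$, and
\[\sum_{\phi\in\Phi}\Big(\sum_{z\in Y}\phi(z)^2\Big)^{1/2}\ge\gamma^2\theta m.\]
\item[(b)] $\Phi=\{\phi\}$, and $\Sigma$ has a unit eigenvector ${\bf e}$ with eigenvalue $\sigma\ge1$ such that the matrices $\Sigma_z=A_z\Sigma A_z^{\top}$, where $A_z=I-\sigma^{-1}\nabla\phi(z){\bf e}^{\top}$, satisfy
\[\sum_{z\in Y}\big(\Psi(\Sigma_z)-\Psi(\Sigma)\big)\le-\gamma m/4.\]
\end{itemize}
\end{lemma}

\Proof The implied constants in this proof do not depend on $\gamma$, which is taken sufficiently small. Use coordinates in which $\Sigma$ is diagonal, with entries $\sigma_1\ge\sigma_2$. Put $K_i=e^{\sigma_i}\in[1,\ell]$ and
\[b_i=\gamma\theta\sqrt{K_im/k}\ \ge\ \gamma\sqrt m/\ell.\]
Tile the plane with half-open $b_1\times b_2$ rectangles. The {\em core} of a tile is its concentric copy scaled by $0.95$. By averaging, we can shift the tiling so that the cores contain at least $0.9m$ points. Call a tile {\em heavy} if it contains more than $m/(40k)$ points, and {\em light} otherwise. There are fewer than $40k$ heavy tiles.

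\smallskip
{\em Case 1: the heavy tiles contain at most $m/2$ points.} The light tiles that meet $S$ contain at most $m/10$ points. So the cores of the other light tiles contain at least $0.3m$ points. For each of these tiles whose core meets $Y$, take a rescaled copy $\phi$ of a fixed bump function. It is supported in the interior of the tile and takes its maximum value $\gamma^2\theta\sqrt{m/k}$ on the core. There are at most $(2\ell^{12}+2)^2\le\ell^{25}$ such tiles.

A core with $u\le m/(40k)$ points contributes at least $\gamma^2\theta\sqrt{mu/k}\ge\sqrt{40}\,\gamma^2\theta u$ to the sum in~(a). This gives the required lower bound. Also $|\partial_i\phi|=O(\gamma/\sqrt{K_i})$, so by~(\ref{gt}),
\[\Psi(\Sigma_z)\le\big(K_1+K_2+O(\gamma^2)\big)\big(1+O(\gamma^4/K_1)\big)\le\Psi(\Sigma)+1.\]

\smallskip
{\em Case 2: the heavy tiles contain more than $m/2$ points.} Since a heavy tile exists, $4b_1b_2>m/(40k)$. For small $\gamma$ this gives
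\begin{equation}\label{product}
K_1K_2\ge9\theta^{-4}.
\end{equation}
Rescale the tiles to unit squares, and order the centers of the heavy ones by $(x,y)\le(x',y')$ if $|y'-y|\le x'-x$. A chain lies on a $1$-Lipschitz graph over the first axis, and an antichain on one over the second axis. Put $q_1=\lceil40/\theta\rceil$. Remove chains of $q_1$ elements as long as possible, and let $q_2<k\theta$ be the number removed. What remains has no chain of $q_1$ elements, so it is a union of at most $q_1$ antichains.

If the tiles of the antichains contain at least $m/4$ points, we {\em select} them and put $i=1$. Otherwise we select the tiles of the chains and put $i=2$. Let $i'$ be the other index. The selected tiles contain at least $m/4$ points, and we claim that
\begin{equation}\label{few}
\sigma_i\ge1\qquad\text{and}\qquad q_i\theta\le41(K_i/K_1)^{1/4}.
\end{equation}
For $i=1$ this follows from~(\ref{product}) and $\theta\le1$. If $i=2$, then $k\theta>q_2\ge1$, and so $\theta^3=k^{-1}\ell^{-1/2}$. From~(\ref{product}) and $K_1\le\ell$ we get
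\[K_2\ge9\theta^{-4}/\ell=9(k\theta)^2\ge9,\qquad
(K_2/K_1)^{1/4}\ge\theta^{-1}\ell^{-1/2}=k\theta^2\ge q_2\theta,\]
which proves the claim.

Apply Lemma~\ref{strips} to the selected tiles, with the axes exchanged if $i=1$. In the original coordinates put $\phi_0(x,y)=\gamma(b_i/K_i)\,g(x/b_1,y/b_2)$. Then
\begin{equation}\label{grad}
0\le\partial_i\phi_0\le\gamma/K_i,\qquad|\partial_{i'}\phi_0|\le\gamma/\sqrt{K_1K_2},
\end{equation}
and $\partial_i\phi_0=\gamma/K_i$ on the selected tiles. By~(\ref{few}), $|\phi_0|=O(\gamma\rho)$, where
\[\rho=\gamma\sqrt{m/k}\,(K_1K_i)^{-1/4}\ \ge\ \gamma\sqrt m/\ell.\]

Center a box at each point of $S$, with side $\rho$ in direction $i$ and side $\rho\sqrt{K_1/K_i}$ in direction $i'$. The boxes contain at most $16k\rho^2\sqrt{K_1/K_i}=16\gamma^2m/K_i$ points of $Y$. Let $\chi:\SR^2\to[0,1]$ be a smooth function that is $0$ on $S$ and $1$ outside the boxes, with first and second derivatives $O(1)$ in the coordinates that make the boxes unit squares. (Mollify the indicator of the complement of the half-size boxes.) We take $\phi=\chi\phi_0$. Inside the boxes,
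\begin{equation}\label{box}
|\partial_i\phi|=O(\gamma),\qquad|\partial_{i'}\phi|=O(\gamma\sqrt{K_i/K_1}).
\end{equation}

Let ${\bf e}$ be the $i$th coordinate vector and $w=\nabla\phi(z)$, so that $|w|\le1$. We have $\Sigma_z=\Sigma-w{\bf e}^{\top}-{\bf e}w^{\top}+\sigma_i^{-1}ww^{\top}$. The diagonal entries are at most $\sigma_i-2w_i+w_i^2$ and $\sigma_{i'}+w_{i'}^2$. The off-diagonal entry has absolute value at most $2|w_{i'}|$. Hence~(\ref{gt}) gives
\[\Psi(\Sigma_z)-\Psi(\Sigma)\le-2K_iw_i+O(K_iw_i^2+K_1w_{i'}^2).\]
Outside the boxes, (\ref{grad}) bounds this by $-2\gamma+O(\gamma^2)$ on the selected tiles and by $O(\gamma^2)$ elsewhere. Inside the boxes, (\ref{box}) bounds it by $O(\gamma K_i)$. The sum over $Y$ is therefore at most $-\gamma m/2+O(\gamma^2m)\le-\gamma m/4$.

\smallskip
In both cases $|\phi|\le\sqrt m$ and $|\nabla\phi|\le1$. All lengths used in rescaling are at least $\gamma\sqrt m/\ell$, so $\|D^2\phi\|=O(\gamma^{-2}\ell^2/\sqrt m)$. Since $\ell$ is large, (\ref{smooth}) follows. \qedf

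\subsection{The hierarchy of cells}

From now on all lengths are multiplied by $\sqrt n$. Put
\[h=\Big\lfloor\frac{\log n}{200\log\ell}\Big\rfloor,\qquad W_j=n^{1/3}\ell^{-20j},\qquad a_j=W_j^2\ell^{-20}\qquad(0\le j\le h).\]
Note that $W_h\ge n^{7/30}$. The {\em squares of level $j$} are the open squares of the lattice $W_j\mathbb Z^2$.

Let $X$ be the list of the $2n$ sample points, in random order and without their colors. A point of $X$ is {\em marked} if, for every $j\le h$, it is at distance at least $W_j/\ell^2$ from the boundaries of all squares of level $j$. We call $X$ {\em regular} if
\begin{enumerate}
\item in every rectangle with sides at least $n^{1/10}$, the number of points of $X$ is at most four times the area, and
\item at least $n$ points are marked.
\end{enumerate}

\begin{lemma}\label{regular}
The sample is regular with probability $1-o(1)$.
\end{lemma}

\Proof The spacing of the grid is now at most $1$. Hence a lattice square of side $w=n^{1/20}$ receives at most $2(w+1)^2$ points in expectation. By Chernoff's bound, with probability $1-o(1)$ none receives more than $3w^2$. A rectangle with sides at least $w^2$ is covered by such squares of total area $1+o(1)$ times its own, which gives the first property. A point is unmarked with probability $O(h/\ell^2)=o(1)$, so Markov's inequality gives the second. \qedf

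Fix a regular $X$ and a host $G$ of treewidth at most $k$. Given $X$, the coloring is uniform among the balanced ones. Let $Z$ be the multiset of marked points, and let $\mu(U)$ be the number of marked points in $U\subset G$. Norms and inner products of functions on $G$ are taken in $\SR^Z$. Let $\eps\in\{-1,1\}^Z$ be a vector of independent uniform signs.

\begin{lemma}\label{signs}
Let $f$ be a $1$-Lipschitz function on $G$ that depends on $\eps$ and satisfies $|f|\le W_0$. Then $\E[M_G(R,B)\mid X]\ge\frac12\E\langle\eps,f\rangle-n^{5/6}$.
\end{lemma}

\Proof Give the unmarked points independent signs as well, and let $\bar\eps$ be the mean of all $2n$ signs. Reverse a uniformly chosen set of the majority signs so as to obtain a balanced vector $\eta$. Then $\eta$ is distributed as the coloring, and $\E[\eta_x\mid\eps]=(\eps_x-\bar\eps)/(1+|\bar\eps|)$. By~(\ref{dual}) and Jensen's inequality, the expected cost is at least $\frac12\E\sum_{x\in X}(\eps_x-\bar\eps)f(x)$. The terms $\eps_xf(x)$ of unmarked points have mean zero, and $\E|\bar\eps\sum_{x\in X}f(x)|\le W_0\sqrt{2n}$. \qedf

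Since $G$ is a host, both coordinates are $1$-Lipschitz on the grid with respect to $d_G$. Extending each of them, we obtain a $2$-Lipschitz map $\iota:G\to\SR^2$ that fixes the grid points. A {\em cell of level $j$} is a set $U$ that contains a marked point and is both open and closed in $\iota^{-1}(Q)$, for some square $Q=Q_U$ of level $j$. In particular $\iota(\partial U)\subset\partial Q$.

We construct a forest of cells, in which the cells of each level are disjoint. Each cell $U$ carries a linear map $V_U:\SR^Z\to\SR^2$ and a matrix $\Sigma_U\succeq V_UV_U^{\top}$. The construction does not depend on $\eps$. At level $0$ we take all cells of the form $\iota^{-1}(Q)$, with $V_U=0$ and $\Sigma_U=0$. A cell of level $j<h$ is
\begin{itemize}
\item {\em steep} if $\Psi(\Sigma_U)>\ell$;
\item {\em sparse} if it is not steep and $\mu(U)<W_j^2/\ell^8$;
\item {\em active} otherwise.
\end{itemize}
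Only active cells have children. An active cell satisfies $\ell^{12}a_j\le\mu(U)\le4\ell^{20}a_j$, and we treat it as follows.

\begin{enumerate}
\item Apply Lemma~\ref{split} to the marked points of $U$, with $a=a_j$, to obtain $S$ and the pieces. This is allowed, since by regularity all multiplicities are at most $4n^{1/5}\le a_j/(8k)$.

\item For each good piece $P$, apply Lemma~\ref{step} to the marked points of $U\cap P$, the set $\iota(\partial P)$ and the matrix $\Sigma_U$. The hypotheses follow from regularity and $a_j/2\le m\le3a_j$. We obtain a family $\Phi_P$, of type (a) or (b), and matrices $\Sigma_z$. For the other pieces put $\Phi_P=\emptyset$ and $\Sigma_z=\Sigma_U$.

\item Let $\chi_Q$ be a smooth cutoff that is $0$ on $\partial Q$ and $1$ at the points of $Q$ farther than $W_j/(2\ell^2)$ from $\partial Q$. We take its first and second derivatives to be $O(\ell^2/W_j)$ and $O(\ell^4/W_j^2)$. For $\phi\in\Phi_P$, let $\hat\phi$ equal $(\chi_Q\phi)\circ\iota$ on $U\cap P$ and $0$ elsewhere. This function is continuous on $G$, because $\chi_Q\phi$ vanishes on $\iota(\partial U\cup\partial P)$.

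\item Let $\Pi$ be the orthogonal projection of $\SR^Z$ onto the kernel of $V_U$. Put
\[\xi_\phi=\Pi\hat\phi/\|\hat\phi\|\ \text{ for type (a)},\qquad\xi_\phi=-\sigma^{-1}V_U^{\top}{\bf e}\ \text{ for type (b)}.\]
In both cases $\|\xi_\phi\|\le1$. For a marked point $z\in U\cap P$ put
\[V_z=V_U+\sum_{\phi\in\Phi_P}\nabla\phi(z)\,\xi_\phi^{\top}.\]
Then $V_zV_z^{\top}\preceq\Sigma_z$. For type (a) this holds because at most one term is nonzero and $V_U\xi_\phi=0$. For type (b) it holds because $V_z=A_zV_U$.

\item The children of $U$ are the sets $U'=U\cap P\cap\iota^{-1}(Q')$ that contain a marked point. Here $P$ is any piece, and $Q'\subset Q$ is any square of level $j+1$ that avoids $\iota(S)$. They are cells, since $P$ is open and closed in $G\setminus S$. Choose a marked $z\in U'$ that minimizes $\Psi(\Sigma_z)$, and put $V_{U'}=V_z$ and $\Sigma_{U'}=\Sigma_z$.
\end{enumerate}

Let $n_a$ be the sum of $\mu(U\cap P)$ over all active cells $U$ and their pieces $P$ of type (a). Define $n_b$ in the same way for type (b).

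\begin{lemma}\label{count}
If the sparse cells contain at most $n/4$ marked points, then $n_a=\Omega(hn)$.
\end{lemma}

\Proof A marked point of an active cell $U$ belongs to a child unless its square of level $j+1$ meets $\iota(S)$. This excludes at most $4|S|W_{j+1}^2\le8k\ell^{-20}\mu(U)$ points, and at most $n/4$ over all levels. Let $n_s$ be the number of marked points that reach a steep cell, and $n_h$ the number that reach level $h$. Then $n_s+n_h\ge n/2$. By Lemma~\ref{split}, $n_a+n_b\ge hn_h/16$.

Give each marked point the initial potential $\Psi(0)=2$. When its cell is treated, change the potential of $z$ to $\Psi(\Sigma_z)$. If $z$ enters a child $U'$, lower it further to $\Psi(\Sigma_{U'})$. By Lemma~\ref{step}, the final total potential is at most $4n+n_a-\gamma n_b/4$. It is also at least $\ell n_s$. Therefore
\[(1+\gamma/4)\,n_a\ge\ell n_s+\frac{\gamma}{64}hn_h-4n\ge\frac{\gamma}{128}hn-4n,\]
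and $h$ tends to infinity with $n$. \qedf

\subsection{The test function}

\begin{observation}\label{glue}
Let $f$ be continuous on $G$, and $K$-Lipschitz on each of finitely many sets that cover $G$. Then $f$ is $K$-Lipschitz.
\end{observation}

Indeed, the sets may be taken closed. Any shortest path can then be divided into finitely many segments, each having both ends in one of the sets.

\begin{lemma}\label{test}
There is a $1$-Lipschitz function $f$ on $G$, depending on $\eps$, such that $|f|\le W_0$ and $\E\langle\eps,f\rangle=\Omega(\theta hn/\log\ell)$.
\end{lemma}

\Proof Suppose first that the sparse cells contain more than $n/4$ marked points. These cells are disjoint. For a sparse cell $U$ of level $j$, let $g_U={\rm dist}(\iota(\cdot),\partial Q_U)$ on $U$ and $g_U=0$ elsewhere. By Khintchine's inequality,
\[\sqrt2\,\E|\langle\eps,g_U\rangle|\ge\|g_U\|\ge W_j\ell^{-2}\sqrt{\mu(U)}\ge\ell^2\mu(U).\]
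The function $f=\frac12\sum_U{\rm sign}(\langle\eps,g_U\rangle)\,g_U$ is $1$-Lipschitz by Observation~\ref{glue}. It has $\E\langle\eps,f\rangle=\Omega(\ell^2n)$, which is more than we need.

We may now assume that $n_a=\Omega(hn)$, by Lemma~\ref{count}. For an active cell $U$ put
\[g_U=\sum_P\sum_{\phi\in\Phi_P}\langle\xi_\phi,\eps\rangle\,\hat\phi.\]
This sum has at most $\ell^{46}$ terms. Let $\Lambda=20\log\ell$. Say that $U$ {\em fails} if $|V_U\eps|>\Lambda$, or if one of its coefficients $\langle\xi_\phi,\eps\rangle$ exceeds $\Lambda$ in absolute value. An active cell is {\em kept} if neither it nor any ancestor fails. Let $g$ be the sum of $g_U$ over the kept cells. It is continuous, and $|g|\le\Lambda\sum_j\sqrt{3a_j}\le W_0$.

\smallskip
{\em The Lipschitz constant.} Let $U$ be a cell of level $j$ whose proper ancestors are all kept. We claim that on $U$ the contributions of these ancestors sum to $H_U\circ\iota$, where $H_U$ is smooth on $Q=Q_U$ and
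\begin{equation}\label{track}
|\nabla H_U-V_U\eps|\le j\Lambda\ell^{-6}\quad\text{on }Q.
\end{equation}
At level $0$ take $H_U=0$. If $U$ is kept, then adding $g_U$ gives $H_{U,P}\circ\iota$ on $U\cap P$, where
\[H_{U,P}=H_U+\sum_{\phi\in\Phi_P}\langle\xi_\phi,\eps\rangle\,\chi_Q\phi.\]
The functions $\chi_Q\phi$ in this sum have disjoint supports. By~(\ref{smooth}), their gradients are at most $2$ and their second derivatives are $O(\ell^{13}/W_j)$. So the gradient of the sum varies by $O(\Lambda\ell^{-7})$ on a square of level $j+1$. At a marked point $z\in U\cap P$ it equals $(V_z-V_U)\eps$. This proves~(\ref{track}) for the children.

For a kept cell it follows that $H_U$ and all $H_{U,P}$ are $4\Lambda$-Lipschitz on $Q$. Classify the points of $G$ by the deepest kept cell that contains them, and by their piece, if any, in that cell. On each class $g$ equals $0$, $H_U\circ\iota$ or $H_{U,P}\circ\iota$. By Observation~\ref{glue}, $g$ is $8\Lambda$-Lipschitz.

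\smallskip
{\em The expected value.} Fix an active cell $U$ of level $j$. Its vectors $\hat\phi$ are orthogonal in $\SR^Z$, and $\|\hat\phi\|\le\mu(U\cap P)\le3a_j$ for $\phi\in\Phi_P$, by~(\ref{smooth}). We have $\E\langle\eps,g_U\rangle=\sum\langle\xi_\phi,\hat\phi\rangle$. Since $I-\Pi$ has rank at most two, the terms of type (a) sum to
\[\sum_{\rm(a)}\|\hat\phi\|\Big(1-\frac{\|(I-\Pi)\hat\phi\|^2}{\|\hat\phi\|^2}\Big)\ge\sum_{\rm(a)}\|\hat\phi\|-6a_j.\]
The eigenvalues of $\Sigma_U$ are at most $\log\ell$. By Cauchy--Schwarz, the terms of type (b) have total absolute value at most
\[\sum_{\rm(b)}|V_U\hat\phi|\le\Big(\sum_{\rm(b)}\|\hat\phi\|^2\Big)^{1/2}(\tr\Sigma_U)^{1/2}\le\sqrt{6a_j\mu(U)\log\ell}.\]
As $a_j\le\ell^{-12}\mu(U)$, we conclude that
\[\E\langle\eps,g_U\rangle\ge\sum_{\rm(a)}\|\hat\phi\|-\ell^{-5}\mu(U).\]

It remains to account for the cells that are not kept. The rows of $V_U$ have squared norm at most $\log\ell$, and $\|\xi_\phi\|\le1$. By Hoeffding's inequality, $U$ fails with probability at most $4\ell^{-100}+2\ell^{46}e^{-\Lambda^2/2}\le5\ell^{-100}$. So $U$ is not kept with probability at most $\ell^{-98}$. The bound $\E\langle\xi,\eps\rangle^4\le3\|\xi\|^4$ gives
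\[\big(\E\langle\eps,g_U\rangle^2\big)^{1/2}\le\sqrt3\sum\|\hat\phi\|\le\sqrt3\,\ell^{25}\mu(U).\]
By Cauchy--Schwarz, omitting $g_U$ when $U$ is not kept changes the expectation by at most $\ell^{-5}\mu(U)$. Summing over the active cells and using Lemma~\ref{step}(a), we obtain
\[\E\langle\eps,g\rangle\ge\gamma^2\theta n_a-4\ell^{-5}hn=\Omega(\theta hn).\]
Take $f=g/(8\Lambda)$. \qedf

We return to the unit square for the main result.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that for all sufficiently large $n$, all $N\ge\sqrt n$ and all $k\ge1$, every host $G$ of $\Gamma_N$ with treewidth at most $k$ satisfies
\[\E M_G(R,B)\ge\frac{c\,F(k,n)}{(\log\log n)^2}.\]
The host may be random and may depend on the uncolored sample, provided that, given this sample, it is independent of the coloring.
\end{theorem}

\Proof Let $k\le\ell$. By Lemmas~\ref{signs} and~\ref{test}, for every regular $X$ and every host the conditional expected cost is $\Omega(\theta hn/\log\ell)$ in the rescaled units. Apply Lemma~\ref{regular} and divide by $\sqrt n$. The bound follows, since $h=\Theta(\ell/\log\ell)$ and $\theta\ell\sqrt n=\Theta(F(k,n))$.

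Let $k>\ell$. The sample can be obtained by moving uniform points of the square by at most $1/N$ each. By domination and Theorem~\ref{akt}, the expected cost is at least $\Omega(\sqrt{n\log n})-2\sqrt n=\Omega(F(k,n))$. \qedf

Theorems~\ref{upper} and~\ref{lower} determine the exponent of the logarithm. For fixed $\alpha\ge0$ and $k=\lfloor(\log n)^\alpha\rfloor$, the least expected cost is $\sqrt n\,(\log n)^{\beta+o(1)}$, where:
\begin{itemize}
\item if $\alpha\le1/4$, then $\beta=1-\alpha$;
\item if $1/4\le\alpha\le1$, then $\beta=5/6-\alpha/3$;
\item if $\alpha\ge1$, then $\beta=1/2$.
\end{itemize}
For expected cost $O(\sqrt{n\log n})$, treewidth $O(\log n)$ is sufficient and treewidth $\Omega(\log n/(\log\log n)^6)$ is necessary.

\section{Bichromatic TSP}\label{sec:tsp}

We compare a tour with two copies of a matching, as in~\cite{CPS,Capelli}.

\begin{observation}\label{tour}
If a connected subgraph of $G$ of total length $w$ contains $R$, then
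\[2M_G(R,B)\le TSP_G(R,B)\le2M_G(R,B)+2w.\]
\end{observation}

\Proof An alternating cycle is the union of two perfect matchings. For the upper bound, a walk around a spanning tree of the subgraph gives a tour of $R$ of length at most $2w$. Insert after each red point its partner in an optimal matching, and use the triangle inequality. \qedf

\begin{theorem}
Theorems~\ref{upper} and~\ref{lower} hold, under the same hypotheses, with $TSP_G(R,B)$ in place of $M_G(R,B)$.
\end{theorem}

\Proof The lower bound follows from Observation~\ref{tour}. For the upper bound we use the hosts of Theorem~\ref{upper}. All vertical links of column $0$ are present, so a block is connected by its links and one root edge. These have total length $O(r^2L^2)$. A generation with rectangles of height $\lambda$ therefore contributes $O(1/\lambda)$, and the sum over all generations is $O(\sqrt n)$. Adding the edges at the center and the pendant edges of $R$, we get $w=O(r^2\sqrt n)$. This is $O(F(k,n))$, because $r^4\le\ell$. In the quadtree, $w=O(\sqrt n)$. \qedf

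\section{Conclusion}\label{conclusion}

We have shown that the loss in the planar bichromatic bounds of~\cite{ACS,CPS} is not due to the choice of a balanced HST. Up to a factor $O((\log\log n)^2)$, it occurs in every dominating graph of bounded treewidth. As the treewidth grows, the loss decreases at the rate given by~(\ref{rate}), within the same factor.

We have not removed this factor for $k<\log n$. One factor $\log\log n$ is lost because consecutive levels of our hierarchy differ in scale by a power of $\log n$. The other is the Lipschitz constant of the test function. In particular, it remains open whether some family of hosts of bounded treewidth has expected matching cost $o(\sqrt n\log n)$.

\begin{thebibliography}{99}

\bibitem{ACS} J. Abrahamson, B. Csaba, and A. Shokoufandeh. Optimal random matchings on trees and applications. In {\it APPROX-RANDOM 2008}, pages 254--265.

\bibitem{AW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. {\it IEEE Transactions on Information Theory}, 48(3):569--579, 2002.

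\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady. On optimal matchings. {\it Combinatorica}, 4(4):259--264, 1984.

\bibitem{ACP} G. Alberti, M. Cs\"ornyei, and D. Preiss. Structure of null sets in the plane and applications. In {\it European Congress of Mathematics (Stockholm, 2004)}. European Mathematical Society, 2005.

\bibitem{Arora} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. {\it Journal of the ACM}, 45(5):753--782, 1998.

\bibitem{Bartal} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In {\it FOCS 1996}, pages 184--193.

\bibitem{BCM} M. Bernot, V. Caselles, and J.-M. Morel. {\it Optimal Transportation Networks.} Lecture Notes in Mathematics 1955. Springer, 2009.

\bibitem{BL} S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. arXiv:1909.06193.

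\bibitem{Capelli} R. Capelli, S. Caracciolo, A. Di Gioacchino, and E. M. Malatesta. Exact value for the average optimal cost of bipartite traveling-salesman and 2-factor problems in two dimensions. arXiv:1807.03559.

\bibitem{CG} D. E. Carroll and A. Goel. Lower bounds for embedding into distributions over excluded minor graph families. In {\it ESA 2004}. arXiv:0807.4582.

\bibitem{Chang} H.-C. Chang, V. Cohen-Addad, J. Conroy, H. Le, M. Pilipczuk, and M. Pilipczuk. Embedding planar graphs into graphs of treewidth $O(\log^3n)$. arXiv:2411.00216.

\bibitem{CLPP} V. Cohen-Addad, H. Le, M. Pilipczuk, and M. Pilipczuk. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. arXiv:2304.07268.

\bibitem{CPS} B. Csaba, T. A. Plick, and A. Shokoufandeh. Optimal random matchings, tours, and spanning trees in hierarchically separated trees. arXiv:1307.6939.

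\bibitem{FRT} J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In {\it STOC 2003}, pages 448--455.

\bibitem{GO} C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852.

\bibitem{Indyk} P. Indyk and N. Thaper. Fast image retrieval via embeddings. In {\it 3rd International Workshop on Statistical and Computational Theories of Vision}, 2003.

\bibitem{NS} A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. arXiv:cs/0509074.

\end{thebibliography}
\end{document}
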